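\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Observation}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Container Relocation Problem with No Information:\\ Optimality of Leveling with Many Columns or Many Containers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the restricted Container Relocation Problem (CRP) with no information, the containers of a bay leave in uniformly random order. Only the container currently requested is known, and those above it must be moved to other columns. Borjian, Galle, Manshadi, Barnhart and Jaillet conjectured in 2015 that the expected number of relocations is minimized by \emph{leveling}, the rule that always uses a lowest column.

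We prove this conjecture for every bay with at least $C_0$ columns, where $C_0$ is an absolute constant. The number of tiers and the feasible initial configuration are arbitrary. For narrower bays we prove that the optimal moves are exactly the leveling moves as long as at least $N_0$ containers remain, where $N_0$ is again an absolute constant. Consequently leveling is within an absolute additive constant of optimal in every bay, and the full conjecture reduces to finitely many instances. We do not compute the constants, which our proofs make very large, and we do not settle the remaining instances.

The proofs express second differences of the cost of leveling through a Markov chain of four marked positions. The terms with the wrong sign are rare in wide bays. In tall narrow bays they combine with the other terms into an approximate sum of squares.
\end{abstract}

\section{Introduction}
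A container terminal stores its containers in columns, and a row of columns forms a bay. When a truck asks for a container that is not on top of its column, the crane first has to move the containers above it. The Container Relocation Problem (CRP) asks where to put them so that the bay is emptied with as few such relocations as possible. We consider the \emph{restricted} CRP, in which only the containers above the requested one may be moved.

A terminal without an appointment system does not know which truck will come next. The basic model of this situation takes the retrieval order to be uniformly random and reveals it one container at a time. The natural policy is then \emph{leveling}: put each relocated container on a lowest available column. Borjian et al.\ \cite{borjian} close their study of the value of information with the conjecture that leveling is optimal in this model. Galle et al.\ \cite{galle18} state the conjecture again and support it by computation. The no-information optimum is the baseline against which an appointment system should be valued. If the conjecture holds, that baseline is found by simulating one rule, with no dynamic program to solve.

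In this paper, we prove that leveling is the optimal move whenever the bay has sufficiently many columns or holds sufficiently many containers (see Theorem \ref{thm:main}). Both thresholds are absolute constants. In particular they do not depend on the number of tiers. The optimality is exact, and every outcome that leveling cannot produce is strictly worse. This proves the conjecture for all sufficiently wide bays. It also bounds the expected loss of leveling by one constant for all bays, and reduces the conjecture to a finite check (see Corollary \ref{cor:main}). We have not carried out that check. Our thresholds are far above the dimensions of real bays, where the conjecture is not settled by this paper.

The difficulty is that a tall column is cut down sooner than a short one. An uneven bay may therefore be more even after one retrieval than an even bay would be, and the usual coupling argument fails (see Example 1). We work with second differences of the expected cost, for which we give an exact probabilistic formula (see Proposition \ref{prop:rec}). In a wide bay, a negative term in this formula requires the relocated containers to fall exactly one short of completing a tier that has long been incomplete. We show that such terms are small uniformly in the height (see Proposition \ref{prop:neg}), which allows an induction on the number of containers (see Theorem \ref{thm:wide}). In a narrow bay these terms need not be small, and we use a positive semidefinite structure instead (see Theorem \ref{thm:narrow}).

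\subsection{Literature Review}
With a known retrieval order, the CRP was formulated by Kim and Hong \cite{kim} and shown to be NP-hard by Caserta et al.\ \cite{caserta}. Large random bays with a known order are studied in \cite{borjian,galle16}. We use none of those results.

Uncertain retrieval orders were considered by Zhao and Goodchild \cite{zhao} and by Ku and Arthanari \cite{ku}, who group the containers into time windows. Borjian et al.\ \cite{borjian} treat a two-stage model, and Galle et al.\ \cite{galle18} give exact and approximate search algorithms for multistage models. Our setting is the online model of \cite{galle18} with a single batch. The closest guarantee for leveling that we know of is due to Zehendner et al.\ \cite{zehendner}, who prove a competitive ratio against adversarial orders. Their benchmark knows the order in advance, whereas ours is the best policy with the same information as leveling.

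Similar balancing questions arise elsewhere. Joining the shortest queue is optimal for exponential service times (Winston \cite{winston}) and can fail for other distributions (Whitt \cite{whitt}). Correa et al.\ \cite{correa} prove that a balanced initial assignment is optimal for a ball removal process in which balls are never relocated. The markers that we use to follow the difference between two bays adapt the second-class particles of interacting particle systems (see Liggett \cite{liggett}). The last step for narrow bays is a contraction argument of the classical Doeblin type.

The remainder of the paper has five sections. Section \ref{sec:model} defines the model and states the main result. Section \ref{sec:marg} derives the formulas for first and second differences. Sections \ref{sec:wide} and \ref{sec:narrow} treat wide and narrow bays, and Section \ref{sec:concl} lists open questions. Proofs are collected in the Appendix.

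\section{CRP with no information}\label{sec:model}
\subsection{Description of the model}
A bay has $C$ columns and $P$ tiers. A \emph{configuration} is a vector $x\in\mathbb{Z}_{\ge0}^C$ of column heights, and $|x|=\sum_jx_j$. It is \emph{admissible} if $\max_jx_j\le P$ and $|x|\le CP-(P-1)$. The second condition is the usual guarantee that the bay can be emptied in any order. We write $e_j$ for the $j$th unit vector, and $x\cong y$ if $y$ is a permutation of $x$.

The \emph{cell} $(i,k)$ is the slot of column $i$ with $k$ slots beneath it. Whatever has happened so far, the next target is uniform among the occupied cells. We call the retrieval from an occupied cell $(i,k)$ the \emph{cut} $(i,k)$. It costs $x_i-1-k$ relocations. An \emph{outcome} of the cut is a configuration $y$ with $y_i=k$, $y_j\ge x_j$ for $j\ne i$, and $|y|=|x|-1$. The minimum expected number of relocations satisfies $F^*(0)=0$ and
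\begin{equation}\label{eq:bellman}
|x|\,F^*(x)=\sum_{(i,k)}\Big(x_i-1-k+\min_yF^*(y)\Big).
\end{equation}
Here and below, $\sum_{(i,k)}$ runs over the $|x|$ cuts of $x$. The minimum is over outcomes with all heights at most $P$, and an outcome attaining it is \emph{optimal}. For $C=2$ there is only one outcome, so we assume $C\ge3$.

\paragraph{The leveling policy.}
Leveling places the relocated containers one at a time on a lowest column other than $i$. Define the \emph{level} $w$ of the cut as the largest integer $\ell$ such that
\begin{equation}\label{eq:level}
\sum_{j\ne i}(\ell-x_j)^+\le x_i-1-k,
\end{equation}
and its \emph{pool} as $\{j\ne i:x_j\le w\}$. Leveling brings each column of the pool to height $w$ or $w+1$ and adds nothing elsewhere. We write $r\ge1$ for the number of pool columns that end at height $w$. In a given column, at most $C-1$ cuts have the same level.

The outcomes obtained under the different ways of breaking ties are the \emph{leveling outcomes}. They are permutations of one another. They are exactly the outcomes $y$ in which every column that receives a container ends at height at most $1+\min_{j\ne i}y_j$. Let $x^{ik}$ be the one obtained by breaking ties by column index. It is admissible whenever $x$ is. Thus the expected cost $F$ of leveling does not depend on $P$. It is the symmetric function given by $F(0)=0$ and
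\begin{equation}\label{eq:F}
|x|\,F(x)=\sum_{(i,k)}\big(x_i-1-k+F(x^{ik})\big).
\end{equation}

\subsection{The main result}
\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $N_0$ with the following property. Let $x$ be an admissible configuration of a bay with $C$ columns and any number of tiers. If $C\ge C_0$ or $|x|\ge N_0$, then the optimal outcomes of every cut of $x$ are exactly its leveling outcomes.
\end{theorem}

\begin{corollary}\label{cor:main}
On admissible configurations the following hold.
\begin{enumerate}[(i)]
\item If $C\ge C_0$, then $F=F^*$.
\item In every bay, $0\le F-F^*\le N_0^2$.
\item If $F(x)=F^*(x)$ in the finitely many instances with $C<C_0$, $P\le N_0$ and $|x|<N_0$, then $F=F^*$ in every bay.
\end{enumerate}
\end{corollary}

\paragraph{Example 1}
Let $C=3$. Equation \eqref{eq:F} gives $F(2,2,0)=1$ and $F(3,1,0)=31/24$, so the more even bay is cheaper. However, every cut of $(2,2,0)$ leads to a permutation of $(2,1,0)$, while one cut of $(3,1,0)$ leads to $(1,1,1)$. No coupling of the two leveled bays keeps the first at least as even as the second.

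\section{The marginal cost of a container}\label{sec:marg}
For columns $u$ and $v$, let
\[
d(x;u,v)=F(x+e_u)-F(x+e_v).
\]
We need the sign of $d$ only when $v$ is one of the two lowest columns.

\begin{fact}\label{obs:exchange}
Suppose that $d(x;u,v)>0$ whenever $|x|=n-2$, $x_u>x_v$, and at most one column is lower than $v$. Then, for every cut of a configuration with $n$ containers, the outcomes that minimize $F$ are exactly the leveling outcomes.
\end{fact}

Indeed, in any other outcome some receiving column ends at least two above the lowest uncut column. Redirecting one container to the latter decreases $F$.

We next describe how added containers respond to a cut. Fix a cut $(i,k)$ of $x$ with level $w$, and put $y=x^{ik}$. Let $m$ and $m'$ be the first and last pool columns of height $w$ in $y$, so that $m=m'$ exactly when $r=1$. A column $j$ is \emph{swept} if $j=i$ or $x_j\le w$. Set $j^\circ=m$ and $j^\bullet=m'$ if $j$ is swept, and $j^\circ=j^\bullet=j$ otherwise. A pair of columns $(j,j')$ is \emph{stuck} if $j=j'\ne i$ and $x_j=w$.

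\begin{lemma}\label{lem:step}
We have $(x+e_j)^{ik}\cong y+e_{j^\circ}$ and
\[
(x+e_j+e_{j'})^{ik}\cong
\begin{cases}
y+2e_m&\text{if $(j,j')$ is stuck,}\\
y+e_{j^\circ}+e_{j'^\bullet}&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\paragraph{Squares.}
A \emph{square} is a tuple $(x;u,v;u',v')$ with $u\ne v$ and $u'\ne v'$. Its value is the second difference
\[
S(x;u,v;u',v')=F(x+e_u+e_{u'})+F(x+e_v+e_{v'})-F(x+e_u+e_{v'})-F(x+e_v+e_{u'}).
\]
We view $u,v,u',v'$ as four \emph{markers}. The height of a marker is the height of its column in $x$, and the marker is \emph{hit} when that column is cut. The pairs $(u,u')$ and $(v,v')$ are \emph{positive}, and the pairs $(u,v')$ and $(v,u')$ are \emph{negative}. A pair is \emph{joined} if its markers share a column. The square is \emph{negative} if it has a joined negative pair.

A cut is \emph{merging} if it sweeps both $u$ and $v$, or both $u'$ and $v'$. Each cut replaces $x$ by $y$ and acts on the markers as follows.
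\begin{enumerate}[(i)]
\item If the cut is not merging, the markers become $u^\circ,v^\circ,u'^\bullet,v'^\bullet$, except that both markers of a stuck positive or negative pair go to $m$.
\item If it is merging, let $\kappa\in\{0,\pm1,\pm2\}$ be the number of stuck positive pairs minus the number of stuck negative pairs. If $r=1$, the square dies. If $r\ge2$, it dies with probability $1-|\kappa|/2$. Otherwise it becomes $(y;m,m';m,m')$ when $\kappa>0$, and $(y;m,m';m',m)$ when $\kappa<0$.
\end{enumerate}
A dead square has value $0$. Under these rules the largest height of the four markers never increases, and neither does the larger of the heights of $u$ and $v$. A cut whose level exceeds the heights of both $u$ and $v$ kills the square.

Finally, let $\gamma(x,j)=1-d(x;j,j_0)$, where $j_0$ is a lowest column other than $j$. The \emph{source} of a square is
\[
\sigma=\sum_j\gamma(x,j)\,(e_u-e_v)_j\,(e_{u'}-e_{v'})_j .
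\]
Thus a joined pair contributes $\gamma$ if it is positive and $-\gamma$ if it is negative.

\begin{prop}\label{prop:rec}
Let $|x|=n$, and let $S^{ik}$ be the expected value of the square after the cut $(i,k)$. Then
\begin{align}
(n+1)\,d(x;u,v)&=x_u-x_v+\sum_{(i,k)}d(x^{ik};u^\circ,v^\circ),\label{eq:d}\\
(n+2)\,S(x;u,v;u',v')&=\sigma+\sum_{(i,k)}S^{ik}.\label{eq:S}
\end{align}
Moreover, $S^{ik}$ equals the signed sum of $F((x+e_j+e_{j'})^{ik})$ over the four pairs $(j,j')$.
\end{prop}

It is convenient to run leveling in continuous time. Give each cell an independent Poisson clock of rate $1$, and perform the cut $(i,k)$ whenever the clock of an occupied cell $(i,k)$ rings. Call the resulting process $x(t)$. With the markers moving as above, \eqref{eq:d} and \eqref{eq:S} become
\begin{equation}\label{eq:int}
d=\E\int_0^\infty e^{-t}\big(x_{u(t)}(t)-x_{v(t)}(t)\big)\,dt,
\qquad
S=\E\int_0^\infty e^{-2t}\sigma(t)\,dt .
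\end{equation}

\section{An analysis of wide bays}\label{sec:wide}
In this section we show that a square in a wide bay spends little time being negative, and we deduce the sign of $d$. A marker at height $h$ is hit at rate $h$, so the natural unit of time is $1/h$. All estimates must be uniform in $h$.

A cut \emph{floods} $\ell$ if its level is at least $\ell$. It \emph{just misses} $\ell$ if $w=\ell-1$ and $r=1$. Define
\[
R_h(x)=\sum_j(h-x_j)^+,\qquad X_h(x)=Ch-R_h(x),\qquad D_h(x)=(R_h(x)-h)^+,
\]
and
\[
\Phi_h(x)=\prod_{X_h(x)<j\le(C-1)h}\Big(1+\frac h{2j}\Big).
\]
Thus $R_h$ and $X_h$ count the empty and occupied cells of the lowest $h$ tiers. If at most one column is lower than $h$, then $D_h=0$ and $\Phi_h=1$. These are the configurations needed in Observation \ref{obs:exchange}. The potential $\Phi_h$ measures how far the process has drifted from them.

\begin{lemma}\label{lem:pot}
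Let $h\ge1$.
\begin{enumerate}[(i)]
\item After a cut that floods $h$, we have $D_h=0$ and $\Phi_h=1$. Any other cut increases $R_h$ by at most one, and does so only if the cut column has height at most $h$.
\item $\sum_{(i,k)}\big(\Phi_h(x^{ik})-\Phi_h(x)\big)^+\le\frac h2\Phi_h(x)$.
\item $D_h\le2C\ln\Phi_h$ and $X_h+1\ge(C-1)h/\Phi_h^2$.
\end{enumerate}
\end{lemma}

The next lemma says that a level well below a nearly full tier is flooded quickly. We use it to show that squares are short-lived.

\begin{lemma}\label{lem:flood}
For each $\delta\in(0,1)$ there is a constant $K_\delta$ such that the following holds. If $C\ge K_\delta$, $0\le\ell<h$ and
\[
h-\ell\ge K_\delta\Big(1+\frac h{C^2}+\frac{D_h(x(0))}C\Big),
\]
then $\ell$ is flooded by time $\delta/h$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:life}
There is an absolute constant $A$ such that the following holds for $C\ge A$ and $h\ge1$. If the markers of a square have heights at most $h$ and $D_h(x(0))\le Ch/A$, then the square is alive at time $t$ with probability at most $A\exp(-h\min(t,1)/A)$.
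\end{lemma}

The main probabilistic estimate concerns near misses. While a level remains unflooded, a random number of containers leave from below it. The number of containers needed to flood it is therefore spread over many values.

\begin{lemma}\label{lem:miss}
Fix $\beta,\eta\in(0,1]$, $s\ge1$ and $\varepsilon>0$. The following holds for all sufficiently large $C$. Let $h\ge\ell_0\ge\beta h$ be positive integers, let $x(0)$ have at least $\beta C$ columns of height at least $\ell_0$, and let $\eta/h\le t\le s$. Then, with probability at least $1-\varepsilon$, there is no $\ell\in[\ell_0,h]$ that is just missed during $(\eta/h,t]$ and is not flooded during $[0,t]$.
\end{lemma}

Call a square \emph{ordered} if both markers of one positive pair are strictly higher than both markers of the other.

\begin{prop}\label{prop:neg}
For each $\varepsilon>0$ and all sufficiently large $C$, every ordered square whose markers have heights at most $h$, where $h\ge1$, satisfies
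\[
\E\int_0^\infty e^{-2t}\,\one[\text{the square is negative at time }t]\,dt\le\frac{\varepsilon\,\Phi_h(x(0))}h .
\]
\end{prop}

We can now state the inequality that is proved by induction. It allows an error in configurations that have drifted far, and the error vanishes in the configurations where we need the sign of $d$.

\begin{theorem}\label{thm:wide}
There are absolute constants $C_0$ and $\zeta>0$ such that, for $C\ge C_0$, every configuration $x$ and all columns with $a=x_u>b=x_v$ satisfy
\begin{equation}\label{eq:wide}
d(x;u,v)>-\zeta\,(a-b)\,\frac{\Phi_b(x)-1}b ,
\end{equation}
where the right side is $0$ if $b=0$. In particular, $d(x;u,v)>0$ if at most one column is lower than $v$.
\end{theorem}

\section{An analysis of narrow bays}\label{sec:narrow}
Now fix $C$ and let the number of containers grow. Consider the cuts of one column that have a given level, and let $q$ be the size of their pool. Except at the highest level, there are $q$ such cuts, with $r=q,q-1,\dots,1$. Two swept markers of a pair are therefore joined in one case out of $q$, as if each chose a pool column independently. Independence makes the matrix of second differences positive semidefinite, up to a small error.

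\begin{theorem}\label{thm:narrow}
For each $C\ge3$ there is an $n_0(C)$ such that, whenever $|x|=n\ge n_0(C)$ and $x_u\ge x_v$,
\[
d(x;u,v)\ge\frac{x_u-x_v}{16\,C^3n}.
\]
\end{theorem}

This shows that leveling is the best move provided that leveling is used afterwards. An optimal policy might behave differently once the bay is nearly empty, and might prepare for this in advance. The next result shows that the benefit of preparing decays exponentially, so it cannot pay for a loss of order $1/n$.

\begin{prop}\label{prop:opt}
For each $C\ge3$ there are $B>0$ and $\theta<1$, independent of $P$, such that $F-F^*$ varies by at most $B\theta^n$ over the admissible configurations with $n$ containers. Consequently there is an $n_1(C)$, independent of $P$, such that the optimal outcomes are exactly the leveling outcomes whenever $|x|\ge n_1(C)$.
\end{prop}

\section{Conclusion}\label{sec:concl}
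For the restricted CRP with a uniformly random and unknown retrieval order, we proved that leveling is optimal in all sufficiently wide bays. In every other bay it is the optimal move until a bounded number of containers remain. If the conjecture of \cite{borjian,galle18} is false, it therefore has a counterexample in a fixed finite set of instances.

The first open problem is to remove the thresholds. Lemmas \ref{lem:life} and \ref{lem:miss} rely on events of very small constant probability, so a computer check of the remaining instances would need much sharper versions of them. The second is to decide whether $d(x;u,v)\ge0$ holds whenever $x_u\ge x_v$, that is, whether $F$ is Schur-convex. Theorem \ref{thm:narrow} gives this for fixed $C$ and many containers, while Theorem \ref{thm:wide} gives it only when $v$ is one of the two lowest columns. Finally, with several time windows the column heights no longer describe the state, and it would be interesting to know whether markers can identify optimal moves there.

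\begin{thebibliography}{99}
\bibitem{borjian} S. Borjian, V. Galle, V. H. Manshadi, C. Barnhart and P. Jaillet. Container relocation problem: approximation, asymptotic, and incomplete information. arXiv:1505.04229, 2015.
\bibitem{caserta} M. Caserta, S. Schwarze and S. Vo\ss. A mathematical formulation and complexity considerations for the blocks relocation problem. \emph{European Journal of Operational Research} 219, 2012.
\bibitem{correa} J. Correa, M. Kiwi, V. Livanos, E. Solan and R. Solan. About a ball removal process on bins. arXiv:2602.12523, 2026.
\bibitem{galle16} V. Galle, S. Borjian Boroujeni, V. H. Manshadi, C. Barnhart and P. Jaillet. An average-case asymptotic analysis of the container relocation problem. \emph{Operations Research Letters} 44, 2016.
\bibitem{galle18} V. Galle, V. H. Manshadi, S. Borjian Boroujeni, C. Barnhart and P. Jaillet. The stochastic container relocation problem. \emph{Transportation Science} 52, 2018. arXiv:1703.04769.
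\bibitem{kim} K. H. Kim and G.-P. Hong. A heuristic rule for relocating blocks. \emph{Computers \& Operations Research} 33, 2006.
\bibitem{ku} D. Ku and T. S. Arthanari. Container relocation problem with time windows for container departure. \emph{European Journal of Operational Research} 252, 2016.
\bibitem{liggett} T. M. Liggett. \emph{Stochastic Interacting Systems: Contact, Voter and Exclusion Processes}. Springer, 1999.
\bibitem{whitt} W. Whitt. Deciding which queue to join: some counterexamples. \emph{Operations Research} 34, 1986.
\bibitem{winston} W. Winston. Optimality of the shortest line discipline. \emph{Journal of Applied Probability} 14, 1977.
\bibitem{zehendner} E. Zehendner, D. Feillet and P. Jaillet. An algorithm with performance guarantee for the online container relocation problem. \emph{European Journal of Operational Research} 259, 2017.
\bibitem{zhao} W. Zhao and A. V. Goodchild. The impact of truck arrival information on container terminal rehandling. \emph{Transportation Research Part E} 46, 2010.
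\end{thebibliography}

\newpage
\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:step}}]
Let $\tilde x$ be $x$ with the one or two containers added, and let $\tilde y$ be the claimed result. It has the right total and the right height in column $i$. It agrees with $\tilde x$ on the other columns outside the pool, all of which have height at least $w+1$. We show that a permutation of the pool makes $\tilde y$ a leveling outcome for $\tilde x$.

Suppose that there is no stuck pair. Then the pool columns have height at most $w+1$ in $\tilde x$. The number that have height $w+1$ is at most the number of added containers on swept columns, and at most the size of the pool. At least this many pool columns have height at least $w+1$ in $\tilde y$, and the rest have height $w$. Hence a permutation of the pool gives $\tilde y\ge\tilde x$ outside column $i$. The pool heights of $\tilde y$ lie in $\{w,w+1\}$ or in $\{w+1,w+2\}$, so this is a leveling outcome.

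If $(j,j)$ is stuck, exchange columns $m$ and $j$ of $\tilde y$. Column $j$ then has height $w+2$ and receives nothing, and the other pool heights lie in $\{w,w+1\}$. This is again a leveling outcome.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:rec}}]
Put $c(x)=\sum_j\binom{x_j}2$. In \eqref{eq:F}, separate the cuts of $x$ from the cuts at the added containers:
\begin{align*}
(n+1)F(x+e_j)&=c(x)+x_j+F(x)+\sum_{(i,k)}F\big((x+e_j)^{ik}\big),\\
(n+2)F(x+e_j+e_{j'})&=c(x)+x_j+x_{j'}+F(x+e_j)+F(x+e_{j'})\\
&\qquad+\one[j=j']\,\gamma(x,j)+\sum_{(i,k)}F\big((x+e_j+e_{j'})^{ik}\big).
\end{align*}
The term $\gamma$ appears because, when $j=j'$, retrieving the lower added container relocates the upper one to a lowest other column. The first identity and Lemma \ref{lem:step} give \eqref{eq:d}.

Take the signed sum of the second identity over the four pairs. Terms that depend on at most one of $j$ and $j'$ cancel, and the terms $\gamma$ sum to $\sigma$. So \eqref{eq:S} follows once we prove the last assertion of the proposition.

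For a cut that is not merging, that assertion is Lemma \ref{lem:step}. Note that a pair with only one swept marker gives the same value whether this marker goes to $m$ or to $m'$. For a merging cut, the signed sum of $F(y+e_{j^\circ}+e_{j'^\bullet})$ vanishes. The stuck pairs leave $0$ if $r=1$, and $\kappa Q$ if $r\ge2$, where
\begin{equation}\label{eq:Q}
Q=F(y+2e_m)-F(y+e_m+e_{m'})=d(y+e_m;m,m').
\end{equation}
By symmetry, $S(y;m,m';m,m')=2Q=-S(y;m,m';m',m)$. This agrees with rule (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pot}}]
(i) After a flood of $h$, only the cut column can be lower than $h$. Without a flood, all relocated containers land in the lowest $h$ tiers. These tiers then lose one container if $x_i\le h$, and do not lose containers in total if $x_i>h$.

(ii) Put $M=(C-1)h$ and $X=X_h(x)$. By (i), $\Phi_h$ can increase only if $1\le X\le M$ and the cut column has height at most $h$. There are at most $X$ such cuts, and each increases $\Phi_h$ by at most $h\Phi_h/(2X)$.

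(iii) The product has $D_h$ factors, each at least $1+1/(2C-2)\ge e^{1/(2C)}$. Also $(1+h/(2j))^2\ge(j+1)/j$, so $\Phi_h^2\ge(M+1)/(X+1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:flood}}]
Write $K=K_\delta$. Replacing $\ell$ by $\max(\ell,\lfloor h/2\rfloor)$, we may assume that $\ell+1\ge h/2$ and that the hypothesis holds with $K/2$.

By time $\delta/(2h)$, each column independently has a ring in its lowest $\ell+1$ cells with probability at least $1-e^{-\delta/4}\ge\delta/5$. For large $C$, at least $1+\delta C/10$ columns do so, except with probability $\delta/3$. Each of them then has height at most $\ell$ until $\ell$ is flooded. By Markov's inequality, the lowest $h$ tiers have at most $3C$ rings by time $\delta/h$, except with probability $\delta/3$. In that case $D_h$ stays at most $D_h(x(0))+3C$.

If $q$ columns have height at most $\ell$, then $R_h\ge R_\ell+q(h-\ell)$, and hence $\ell-R_\ell\ge(q-1)(h-\ell)-D_h$. On the two events above, at all times in $[\delta/(2h),\delta/h]$ before the flood,
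\[
\ell-R_\ell\ge\frac{\delta C(h-\ell)}{10}-D_h(x(0))-3C\ge\frac{\delta Kh}{20C},
\]
provided that $\delta K\ge60$. Every cell $(i,k)$ with $k<\ell-R_\ell$ is occupied, and its cut floods $\ell$ by \eqref{eq:level}. So floods occur at rate at least $\delta Kh/20$. The probability that both events hold and no flood occurs is at most $e^{-\delta^2K/40}$, which is at most $\delta/3$ for large $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:life}}]
Let $a(t)$ be the larger of the heights of $u$ and $v$. We first prove the following claim for large $C$, with an absolute constant $p>0$.
\begin{quote}
From any square with $a(0)=a\ge1$, with probability at least $p$, either the square dies or $a(t)\le a/2$ by time $6/a$.
\end{quote}
We use three stages, and stop as soon as this goal is reached.

\emph{Stage 1.} Run the process for time $4/a$, and let $h'$ be the highest level of a cut in this period. If $u$ or $v$ starts above height $a/2$, then one of the cells initially beneath it rings, except with probability $e^{-2}$. From then on its height is the level of some cut. The lowest $a$ tiers have at most $20C$ rings, except with probability $1/5$. A cut of level above $a$ kills the square. By Lemma \ref{lem:pot}(i), with probability at least $1/2$ the goal is reached or the stage ends with
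\[
a/2<a(t)\le h'\le a,\qquad D_{h'}\le20C.
\]

\emph{Stage 2.} Put $\Delta=\lfloor a/C^2\rfloor$ and $M=\lceil46K_{1/2}\rceil+1$. We run $M$ rounds, each of length at most $1/(Ma)$ and each lowering $a(t)$ by at least $\Delta+1$.

Suppose that a round starts with $a(t)=a'>a/2$. Call $u$ or $v$ \emph{high} if its height is at least $a'-\Delta$. Call a cut \emph{bad} if its level lies in $[a'-\Delta,a'-1]$. Call it \emph{useful} if it is not bad, and it either hits a high marker or is merging with $|\kappa|\le1$. Each column has at most $(C-1)\Delta$ bad cuts, so bad cuts have total rate at most $a$. While a high marker exists, useful cuts have rate at least $a/2-C\Delta\ge a/4$.

A merging cut that hits a marker has $|\kappa|\le1$. A cut that is not merging has level below $a'$. Hence a useful cut either kills the square with probability at least $1/2$, or reduces the number of high markers. A cut that is neither bad nor useful does not increase that number, because a merging cut with $|\kappa|=2$ changes no marker height. Two useful cuts before any bad cut are thus enough. By the two rate bounds, with probability at least some $p_1=p_1(M)>0$ the square dies or has no high marker within the allowed time.

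The number of rings in the lowest $a$ tiers during a period $1/a$ exceeds $2C$ with probability tending to $0$ as $C$ grows. Hence, with probability at least $p_1^M/2$, the goal is reached or Stage 2 ends with $a(t)\le h'-M(\Delta+1)$ and $D_{h'}\le22C$.

\emph{Stage 3.} Put $\ell=a(t)+1$. Then
\[
h'-\ell\ge(M-1)(\Delta+1)\ge23K_{1/2}(1+a/C^2).
\]
By Lemma \ref{lem:flood}, with probability at least $1/2$ the level $\ell$ is flooded within time $1/(2h')\le1/a$. This kills the square and proves the claim.

We now prove the lemma. By increasing $A$, we may assume that $h$ exceeds any given absolute constant. While $a(t)>h/4$, an attempt as in the claim takes time at most $24/h$, and two successes suffice. So the time until the square dies or $a(t)\le h/4$ has an exponential tail on the scale $1/h$, with absolute constants.

After that time, a flood of $\lceil h/2\rceil$ kills the square. Choose an absolute $c\in(0,1)$ so small that Lemma \ref{lem:flood} applies to this level, with $\delta=1/2$, whenever $D_h\le2cCh$. Each period of length $1/h$ that starts with $D_h\le2cCh$ then kills the square with probability at least $1/2$. Suppose that $D_h(x(0))\le cCh$. By Lemma \ref{lem:pot}(i) and the Poisson tail bound, $D_h\le2cCh$ throughout $[0,c/2]$, except with probability $e^{-cCh/6}$. This proves the bound for $t\le c/2$. The probability of being alive is nonincreasing in $t$, so a larger $A$ gives the bound for all $t$.
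\end{proof}

The proof of Lemma \ref{lem:miss} uses two couplings. Call $x$ and $\tilde x$ \emph{$\lambda$-equivalent} if $|x|=|\tilde x|$ and $(x_j-\lambda)^+=(\tilde x_j-\lambda)^+$ for all $j$.

\begin{lemma}\label{lem:couple}
\begin{enumerate}[(i)]
\item If $x(0)\le\tilde x(0)$ coordinatewise and both processes use the same clocks, then $x(t)\le\tilde x(t)$ for all $t$, and $|\tilde x(t)|-|x(t)|$ is nonincreasing. A single extra container disappears after an exponential time of rate $1$ that is independent of $x(\cdot)$.
\item The joint law of the times and levels of the cuts that flood $\lambda$ depends only on the $\lambda$-equivalence class of $x(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:couple}}]
(i) Order the cells by height and then by column. Each relocation fills the first empty cell outside the cut column, and this operation preserves inclusion between sets of occupied cells. At a common cut, $\tilde x$ relocates at least as many containers as $x$. At a cut of $\tilde x$ alone we have $k\ge x_i$, so the order is again preserved and the difference in size drops by one. If that difference is one, cuts of $\tilde x$ alone have rate $1$ in every state and do not affect $x$.

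(ii) Two equivalent configurations have the same value of $R_\lambda$. Match their cuts in columns higher than $\lambda$ identically. By \eqref{eq:level}, such a cut floods $\lambda$ in both or in neither. In a column of height at most $\lambda$,
\begin{equation}\label{eq:lowcut}
\text{the cut $(i,k)$ floods $\lambda$}\iff k<\lambda-R_\lambda .
\end{equation}
These cells are occupied in both configurations, and we match them identically too. After any matched flood the two configurations are equal. The remaining cuts are equal in number, and we match them arbitrarily. A matched pair of cuts that do not flood $\lambda$ preserves equivalence.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:miss}}]
Let $\mu(\tau)$ be the maximum of $\ell_0-1$ and the levels of the cuts up to time $\tau$. For $\tau\le t$, let $\psi_\tau(x,\mu)$ be the expectation of $\mu(t)$ when the process is started at time $\tau$ from $x$, with running maximum $\mu$. If some column $j$ has $x_j\le\mu$, put
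\[
V_\tau(x,\mu)=\psi_\tau(x+e_j,\mu)-\psi_\tau(x,\mu).
\]
By Lemma \ref{lem:couple}, $V_\tau\ge0$, it does not depend on $j$, and it depends on $x$ only through its $(\mu+1)$-equivalence class. Along the process, such a column $j$ exists from the first cut on. Define
\[
Z(\tau)=\one[\mu(\tau)<h]\,\min\big\{1,\,e^{-\tau}V_\tau(x(\tau),\mu(\tau))\big\},
\]
and put $Z(\tau)=1$ if there is no such $j$.

\emph{Step 1: $Z$ is a supermartingale that controls the event.} Add a container on column $j$ at time $\tau$, and use the same clocks for both processes. The running maximum of the larger process is at least $\mu(\cdot)$. By Lemma \ref{lem:step}, the extra container sits on a column of height at most $\mu(\cdot)$ for as long as it survives. Conditioning at a later time $\tau'$ gives
\[
V_\tau(x(\tau),\mu(\tau))\ge e^{-(\tau'-\tau)}\,\E\big[V_{\tau'}(x(\tau'),\mu(\tau'))\mid\mathcal F_\tau\big],
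\]
where $\mathcal F_\tau$ is the history up to $\tau$. Truncating at $1$ and multiplying by a nonincreasing indicator preserve this inequality. So $Z$ is a supermartingale with values in $[0,1]$.

Now add the container at time $\eta/h$, and suppose that a level $\ell$ as in the lemma exists. Then $\mu(t)=\ell-1<h$. If the extra container survives until $t$, the cut that just misses $\ell$ sweeps it, and floods $\ell$ in the larger process. Therefore
\begin{equation}\label{eq:missZ}
\P(\text{such an $\ell$ exists})\le e^s\,\E Z(\eta/h).
\end{equation}

\emph{Step 2: a period in which $Z$ hardly moves.} The interval $[\eta/(2h),\eta/h]$ contains $I=\lfloor\eta C/2\rfloor$ consecutive periods of length $1/(Ch)$. Since $1-Z$ is a submartingale with values in $[0,1]$, the expected squares of its increments over these periods sum to at most $1$. Fix a period $[\tau,\tau']$ with
\begin{equation}\label{eq:quiet}
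\E|Z(\tau')-Z(\tau)|\le I^{-1/2}.
\end{equation}

Let $G_j$ be the smallest $k$ for which the clock $(j,k)$ has rung by time $\tau$. These variables are independent, $\P(G_j\ge k)=e^{-k\tau}$, and
\[
\min(x_j(0),G_j)\le x_j(\tau)\le\max(G_j,\mu(\tau)+1).
\]
Moreover $\E G_j\le2h/\eta$ and $\P(\ell_0/2\le G_j\le\ell_0)\ge e^{-1}(1-e^{-\beta\eta/4})$. Fix an integer $L$. By the inequalities of Chebyshev and Markov, there are $c=c(\beta,\eta)\in(0,1)$ and $K=K(\eta,L)$ such that, for large $C$, the following event $\Omega$ has probability at least $1-1/L$:
\begin{itemize}
\item at least $cC$ columns, called \emph{good}, have height in $[\ell_0/2,\mu(\tau)+1]$ at time $\tau$;
\item either $\mu(\tau)\ge h$ or $|x(\tau)|\le KCh$.
\end{itemize}

\emph{Step 3: $L$ continuations whose values sum to at most $1$.} Condition on $\mathcal F_\tau$, and assume that $\Omega$ holds and $\mu(\tau)<h$. An \emph{opening} is a cut $(i,k)$ in a good column with $k<\ell_0/4$. There are at least $c\beta Ch/4$ openings. Fix one, let $\mu'$ be the running maximum after it, and put $\lambda=\mu'+1$. At this point $R_\lambda\ge\lambda-k\ge1$.

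A \emph{follow-up} is a cut $(i',k')$ with $k\le k'<\ell_0/2$ in a good column not yet used. By \eqref{eq:lowcut}, it does not flood $\lambda$. It removes one container and changes neither $\mu'$ nor the part of the bay above height $\lambda$. For large $C$, each of the first $L$ follow-ups can be chosen in at least $c\beta Ch/8$ ways. For $0\le j<L$, the cuts in $(\tau,\tau']$ therefore consist of the fixed opening and then exactly $j$ follow-ups with probability at least $p/(Ch)$, where
\[
p=(c\beta/8)^Le^{-K}/L!.
\]

The $\lambda$-equivalence class reached depends only on the opening and on $j$. Let $V^{(j)}$ be the value of $V_{\tau'}(\cdot,\mu')$ on it. Consecutive classes differ by one container below height $\lambda$, so the sum telescopes:
\[
\sum_{j=0}^{L-1}V^{(j)}=\psi_{\tau'}(\tilde y,\mu')-\psi_{\tau'}(y,\mu').
\]
Here $y$ is a configuration reached with $L-1$ follow-ups, and $\tilde y$ is $y$ with $L$ containers added in the lowest $\lambda$ tiers.

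We claim that this difference is at most $1$. Run $y$ and $\tilde y$ with the same clocks. In the smaller process, the good columns always have height at most its running maximum plus one. There are at least $L+2$ of them, so at all times at least two have the same height in the larger process. At a cut, one of these two is uncut. Hence the level of a cut in the larger process exceeds the running maximum of the smaller one by at most one, as claimed.

Since $Z(\tau')\le V^{(j)}$ on the $j$th continuation, summing over $j$ and over the openings gives
\[
\E\big[\,|Z(\tau')-Z(\tau)|\;\big|\;\mathcal F_\tau\big]\ge\frac{c\beta p}4\,\big(LZ(\tau)-1\big).
\]
This inequality is trivial when $\mu(\tau)\ge h$, so it holds on all of $\Omega$. With \eqref{eq:quiet},
\[
\E Z(\eta/h)\le\E Z(\tau)\le\frac2L+\frac4{c\beta pL\sqrt I}.
\]
Choose $L$ large, then $C$ large, and apply \eqref{eq:missZ}.
\end{proof}

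\begin{proof}[\textbf{Proof of Proposition \ref{prop:neg}}]
Let $T$ be the expectation to be bounded, and put $\Phi=\Phi_h(x(0))$.

\emph{Step 1: reduction to bounded $\Phi$ and a bounded horizon.} With $A$ from Lemma \ref{lem:life}, let
\[
\omega(s)=\sup_{h\ge1}\,Ah\int_{s/h}^\infty e^{-2t-h\min(t,1)/A}\,dt\le A^2e^{-s/A}+\sup_{h\ge1}Ah\,e^{-h/A-2s/h}.
\]
Then $\omega(0)<\infty$, and $\omega(s)\to0$ as $s\to\infty$. If $D_h(x(0))\le Ch/A$, the times after $s/h$ contribute at most $\omega(s)$ to $hT$. Otherwise $h\le2A\ln\Phi$ by Lemma \ref{lem:pot}(iii), and these times contribute at most $\frac h2e^{-2s/h}$.

In particular $hT\le\omega(0)+A\ln\Phi$. This is at most $\varepsilon\Phi$ once $\Phi$ exceeds some $K=K(\varepsilon)$. So assume that $\Phi\le K$, and fix $s=s(\varepsilon)\ge1$ such that the times after $s/h$ contribute at most $\varepsilon/2$. It remains to show that the probability of being negative at time $t$ tends to $0$ as $C\to\infty$, uniformly in $h$, in the square, and in $t\le s/h$.

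Let $\tau^*$ be the first time that a marker of a negative square is hit, and put
\[
\pi(t)=\P(\text{the square is negative at time $t$, and }t<\tau^*).
\]
Hits occur at rate at most $4h$, so $\P(\tau^*\le s/h)\le4s\sup_{t\le s/h}\pi(t)$. It therefore suffices to show that $\pi(t)\to0$ uniformly.

\emph{Step 2: a negative square requires a near miss.} Suppose that the square is negative at time $t<\tau^*$, and let $t_1$ be the start of the current negative period. An ordered square is not negative, and a merging cut cannot start a negative period. So the cut at $t_1$ is not merging, has $r=1$, and sweeps exactly the two markers of a negative pair. The other two markers are higher than this pair and are not joined.

No marker is hit during $(t_1,t]$. A merging cut in this interval would have a level above the pair and $\kappa=0$, and would kill the square. Any other cut with a level above the pair keeps the square negative only if $r=1$. Let $\ell-1$ be the height of the pair at time $t$. It follows that $\ell$ is just missed but not flooded during $[t_1,t]$. The other two markers have height at least $\ell$, so $1\le\ell\le h$.

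Let $t_0$ be the last time before $t_1$ at which $\ell$ was flooded, or $0$ if there is none. A square that survives a merging cut has all four markers at the level of that cut, and the largest marker height never increases. Hence every merging cut before $t_1$ flooded $\ell$. During $(t_0,t_1]$, markers therefore descend only when they are hit.

If $t_0>0$, all markers had height at least $\ell$ just after $t_0$. Both markers of the pair were then hit during $(t_0,t_1]$, and at different times because $t_1<\tau^*$. If $t_0=0$, some marker was hit during $(0,t_1]$. Otherwise the two higher markers of the ordered square would never have been swept, and no negative pair could have been joined.

Count time $0$ as a hit, and fix a small $\eta>0$. The probability that two hits in $[0,s/h]$ are within $2\eta/h$ of each other is at most $8\eta(1+4s)$. Outside this event, $t_1-t_0>2\eta/h$. There is then a positive multiple $\tau$ of $\eta/h$ for which the following event holds:
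\[
\mathcal M_\tau:\quad\text{some $\ell\in[1,h]$ is just missed during $(\tau+\eta/h,t]$ and is not flooded during $(\tau,t]$.}
\]
There are at most $s/\eta$ possible values of $\tau$. Since $\eta$ is arbitrary, it suffices to show that $\P(\mathcal M_\tau)\to0$ uniformly for fixed $\eta$.

\emph{Step 3: bounding $\P(\mathcal M_\tau)$.} Fix $\delta\in(0,\eta)$. By Lemma \ref{lem:pot}(ii), $\E\Phi_h(x(\tau))\le Ke^{s/2}$. Except with probability $\delta$, we thus have $\Phi_h(x(\tau))\le K'$, where $K'=Ke^{s/2}/\delta$. Condition on such an $x(\tau)$. Then $D_h\le2C\ln K'$. Choose $h_1$ large in terms of $\delta$ and $K'$.

If $h\ge h_1$, put $\ell_0=\lceil h/2\rceil$. For large $C$, Lemma \ref{lem:flood} shows that $\ell_0$ is flooded by time $\tau+\eta/h$, except with probability $\delta$. This excludes the levels $\ell<\ell_0$. At most $2R_h/h\le2+4C(\ln K')/h\le C/2$ columns are lower than $\ell_0$. So Lemma \ref{lem:miss} applies to the levels $\ell\ge\ell_0$, with $\beta=1/2$.

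If $h<h_1$, put $\ell_0=1$. By Lemma \ref{lem:pot}(iii), at least $X_h/h\ge C/(2K'^2)$ columns are nonempty for large $C$. So Lemma \ref{lem:miss} applies with $\beta=\min\{1/h_1,1/(2K'^2)\}$.

In both cases $\P(\mathcal M_\tau)\le3\delta$ for all large $C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:wide}}]
By Lemmas \ref{lem:pot}(iii) and \ref{lem:flood}, there is an absolute constant $b_0\ge5$ with the following property for large $C$. If $b\ge b_0$ and $\Phi_b\le2$, then $\lceil b/2\rceil$ is flooded within time $1/(10b)$ with probability at least $9/10$. Put $\zeta=1/(2b_0)$ and $\varepsilon=\zeta/6$. Take $C_0$ large enough for this property and for Proposition \ref{prop:neg} with $\varepsilon/4$.

We use induction on $n=|x|$. The case $n=0$ is empty. Assume \eqref{eq:wide} for fewer than $n$ containers. Steps 1 and 2 concern configurations $y$ with $|y|<n$. For these, the induction hypothesis and symmetry give
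\begin{equation}\label{eq:sign}
d(y;u,v)\ge0\quad\text{if $y_u\ge y_v$ and at most one column is lower than $v$.}
\end{equation}

\emph{Step 1: upper bounds on $d$.} We claim that if $y_u=b>y_v$, then
\begin{equation}\label{eq:upper}
d(y;u,v)\le1-2\zeta\,\one[\Phi_b(y)\le2].
\end{equation}
Let $\tau$ be the first time that $u$ is swept. Let $\tau'\ge\tau$ be the first ring of one of the $b$ cells initially beneath it. Just after $\tau$, the marker $u$ is on a lowest uncut column, so the remaining value of $d$ is nonpositive by \eqref{eq:sign}. Let $g(t)$ be the height of the marker $v$ for $t<\tau$, and let $g(t)=b$ afterwards. Then $g\le b$, and \eqref{eq:int} gives
\[
d(y;u,v)\le\E\int_0^{\tau'}e^{-t}\big(b-g(t)\big)\,dt\le\min\Big\{\frac b{b+1},\ 1-\E\int_0^{\tau'}g(t)\,dt\Big\}.
\]
The first bound proves \eqref{eq:upper} unless $b\ge b_0$ and $\Phi_b(y)\le2$. In that case $\lceil b/2\rceil$ is flooded before $\tau'$ with probability at least $4/5$. Then $g\ge b/2$ until $\tau'$ or the next hit of $v$, and these have total rate at most $2b$. So $\E\int_0^{\tau'}g\ge\frac45\cdot\frac b2\cdot\frac1{2b}=\frac15\ge2\zeta$, which proves \eqref{eq:upper}.

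By \eqref{eq:upper} and \eqref{eq:sign}, $0\le\gamma(y,j)\le2$ for all $j$. Indeed, one of the two columns compared in $\gamma$ is a lowest column of $y$. Also, the quantity $Q$ in \eqref{eq:Q} is nonnegative by \eqref{eq:sign}. Hence a square on $y$ that is not negative has $\sigma\ge0$, and has $S^{ik}\ge0$ for every merging cut. A negative square has $\sigma\ge-4$. By \eqref{eq:int} and Proposition \ref{prop:neg}, an ordered square on $y$ with marker heights at most $h$ satisfies
\begin{equation}\label{eq:ordered}
S\ge-\varepsilon\,\Phi_h(y)/h .
\end{equation}

\emph{Step 2: squares with one tall column.} Consider a square on $y$ with one positive pair joined at height $c$ and the other two markers strictly lower. Let $h\in[1,c]$ be an integer at least as large as the heights of those two markers. We claim that
\begin{equation}\label{eq:tall}
S\ge-2\varepsilon\,\Phi_h(y)/h .
\end{equation}
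We use induction on $|y|$ and \eqref{eq:S}. The source and the merging cuts contribute nonnegatively.

A non-merging cut of the tall column puts its pair below the other two markers. This gives an ordered square with marker heights at most $h$, and \eqref{eq:ordered} applies. A non-merging cut of another column has level $w<c$ and gives a square of the present kind, with $\max(h,w)$ in place of $h$. Its value is at least $-2\varepsilon\Phi_h(y^{ik})/h$, since $\Phi_w(y^{ik})=1$ when $w>h$. By Lemma \ref{lem:pot}(ii),
\[
(|y|+2)\,S\ge-\frac\varepsilon h\big(c+2(|y|-c)+h\big)\Phi_h(y)\ge-\frac{2\varepsilon}h\,|y|\,\Phi_h(y).
\]
This proves \eqref{eq:tall}.

\emph{Step 3: the cuts in columns $u$ and $v$.} Now let $|x|=n$ and $a=x_u>b=x_v$. If $b=0$, every cut sweeps $v$. Every term of the sum in \eqref{eq:d} is then nonnegative by \eqref{eq:sign}, and $d>0$. So let $b\ge1$, and put $\Phi=\Phi_b(x)$.

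For $k+c\le a+b$, define $f(k,c)$ as follows. In $x$, set the heights of $u$ and $v$ to $k$ and $c$. Add $a+b-k-c$ containers by leveling outside column $u$, and evaluate $F$. By symmetry, the term $a-b$ in \eqref{eq:d} and the cuts in columns $u$ and $v$ together contribute
\begin{align*}
\Gamma&=a-b+\sum_{k<a}\big[f(k,b)-f(k,b+1)\big]+\sum_{k<b}\big[f(k,a+1)-f(k,a)\big]\\
&=\sum_{k=b}^{a-1}\big[1+f(k,b)-f(k,b+1)\big]+\sum_{c=b}^{a-1}\sum_{k<b}\big[f(k,c+2)-2f(k,c+1)+f(k,c)\big].
\end{align*}
In the first sum of the last line, $f(k,b+1)-f(k,b)=d(x^{uk};v^\circ,u^\circ)$. This is $0$ if $v$ is swept. Otherwise \eqref{eq:upper} applies, and $\Phi_b(x^{uk})\le\Phi$ because $k\ge b$. So each term of the first sum is at least $2\zeta\,\one[\Phi\le2]$.

For the double sum, let $x^{[c]}$ be $x$ with the heights of $u$ and $v$ replaced by $a+b-1-c$ and $c$. Both heights are at least $b$, so $\Phi_b(x^{[c]})=\Phi$. By Proposition \ref{prop:rec}, the term $(c,k)$ equals $S^{uk}$ for the square $(x^{[c]};u,v;u,v)$, which has $n-1$ containers. If the cut is merging, the term is nonnegative. Otherwise its level $w$ is less than $c$, and \eqref{eq:tall} with $h=\max(b,w)$ bounds the term below by $-2\varepsilon\Phi_b((x^{[c]})^{uk})/b$. By Lemma \ref{lem:pot}(ii), the sum over $k<b$ is at least $-3\varepsilon\Phi$. Therefore
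\begin{equation}\label{eq:gain}
\Gamma\ge\zeta(a-b)\big(2\cdot\one[\Phi\le2]-\Phi/2\big).
\end{equation}

\emph{Step 4: the other cuts.} Each of the remaining $n-a-b$ cuts contributes at least
\[
-\zeta(a-b)\big(\Phi_b(x^{ik})-1\big)/b
\]
to \eqref{eq:d}. If its level is below $b$, this is the induction hypothesis. Otherwise $v$ is swept, and the contribution is nonnegative by \eqref{eq:sign}. By Lemma \ref{lem:pot}(ii),
\[
(n+1)\,d\ge\Gamma-\frac{\zeta(a-b)}b\Big((n-a-b)(\Phi-1)+\frac b2\Phi\Big).
\]
Using $a+b+1\ge2b$ and \eqref{eq:gain}, we obtain
\begin{align*}
(n+1)\Big(d+\zeta(a-b)\frac{\Phi-1}b\Big)&\ge\Gamma+\zeta(a-b)\Big(2(\Phi-1)-\frac\Phi2\Big)\\
&\ge\zeta(a-b)\big(2\cdot\one[\Phi\le2]+\Phi-2\big)>0 .
\end{align*}
This is \eqref{eq:wide}.
\end{proof}

In the next three proofs $C$ is fixed, and time is counted in retrievals. Put $\delta=1/(4C)$. For a process that starts with $n$ containers, put $\lambda=(1-\delta)n/(C-1)$. Call a cut $(i,k)$ \emph{middle} if $i$ is a tallest column and $\delta n\le k\le2\delta n$. Call it \emph{deep} if $i$ is a tallest column and $k\le\delta n/2$.

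\begin{lemma}\label{lem:reset}
Consider a policy whose outcomes are within $O(\sqrt n)$ of the leveling outcomes, and let $n$ be large. At each of the first $C+1$ retrievals, a middle cut and a deep cut each have conditional probability at least $\delta/2$. After $C$ middle cuts, all heights are at most $\lambda+O(\sqrt n)$. If the next cut is deep, its leveling outcome has height at least $\lambda+\delta n/(4C)$ in every uncut column.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reset}}]
A tallest column has height at least $(n-C)/C>2\delta n$, which gives the probabilities. A middle cut has level at most $\lambda$ and leaves its own column at height at most $2\delta n\le\lambda$. Up to an error $O(\sqrt n)$ per step, it thus creates no column higher than $\lambda$, and removes one if there is any. This gives the second assertion. After the deep cut, the average height of the uncut columns is at least $\lambda+\delta n/(2C)-O(1)$. This exceeds all their previous heights, so leveling brings each of them to within one of the average.
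\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:narrow}}]
Let $F_J$ be the expected number of relocations made by leveling during the next $J$ retrievals. Define $d_J$, $\gamma_J$ and $S_J$ from $F_J$, allowing $u=v$ and $u'=v'$. The proof of Proposition \ref{prop:rec} gives \eqref{eq:d} and \eqref{eq:S} with index $J$ on the left and $J-1$ on the right. Also $d_0=S_0=0$.

For $a=x_u\ge b=x_v$, let $x^{[c]}$ be $x$ with these two heights replaced by $a+b-1-c$ and $c$. Telescoping and symmetry give
\begin{equation}\label{eq:tele}
2\,d(x;u,v)=\sum_{c=b}^{a-1}S(x^{[c]};u,v;u,v),
\end{equation}
and the same identity holds with index $J$.

For a cut of $x$, let $\Pi$ be the $C\times C$ matrix whose row $j$ is uniform on the pool if $j$ is swept, and is $e_j$ otherwise. For $|x|=n>J$, define symmetric matrices by $H_0=0$ and
\begin{equation}\label{eq:H}
H_J(x)=\operatorname{diag}\big(\gamma_{J-1}(x,\cdot)\big)+\frac1n\sum_{(i,k)}\Pi\,H_{J-1}(x^{ik})\,\Pi^{\mathsf T}.
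\end{equation}
In Steps 1--3, the constants in $O(\cdot)$ may depend on $C$ and $J$ but not on $x$. The recursions show that $d_J$, $\gamma_J$ and $H_J$ are $O(1)$.

\emph{Step 1: continuity.} If $\tilde x$ is within a bounded distance of a permutation of $x$, then the corresponding entries of $d_J$, $\gamma_J$ and $H_J$ differ by $O(1/n)$. Here the constant also depends on the distance.

We use induction on $J$, and label the columns so that they correspond. All but $O(1)$ cuts are cuts of both configurations. For these, the two levels and the two leveling outcomes differ by $O(1)$. The pools agree unless the level is within $O(1)$ of some $x_j$, which excludes another $O(1)$ cuts. The columns $m$ may differ, but exchanging two pool columns changes the outcome by $O(1)$. So \eqref{eq:d} and \eqref{eq:H} give the claim for $d_J$ and $H_J$. It follows for $\gamma_J$, since the lowest other columns in $x$ and in $\tilde x$ have heights within $O(1)$ and can likewise be exchanged.

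\emph{Step 2: $H_J$ represents the second differences.} We claim that
\begin{equation}\label{eq:rep}
n\,S_J(x;u,v;u',v')=(e_u-e_v)^{\mathsf T}H_J(x)\,(e_{u'}-e_{v'})+O(1/n).
\end{equation}
Assume this for $J-1$. Only $O(1)$ cuts have a stuck pair, and each contributes $O(1/n)$ to \eqref{eq:S}. Every other cut contributes $S_{J-1}(x^{ik};u^\circ,v^\circ;u'^\bullet,v'^\bullet)$. It thus suffices to show, for all $j$ and $j'$, that
\begin{equation}\label{eq:avg}
\sum_{(i,k)}H_{J-1}(x^{ik})_{j^\circ j'^\bullet}=\sum_{(i,k)}\big(\Pi H_{J-1}(x^{ik})\Pi^{\mathsf T}\big)_{jj'}+O(1).
\end{equation}
Group the cuts of each column by level, and discard the group of highest level. This discards $O(1)$ cuts. A remaining group has a common pool, say of size $q$, and consists of $q$ consecutive cuts with $r=q,\dots,1$. By Step 1, up to $O(1/n)$ the matrix $H_{J-1}(x^{ik})$ is constant on the group and invariant under permutations of the pool.

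If at most one of $j$ and $j'$ is swept, the terms on the two sides of \eqref{eq:avg} therefore agree up to $O(1/n)$. If both are swept, the left side uses a diagonal pool entry for one cut of the group and an off-diagonal pool entry for the other $q-1$. The right side averages over the $q^2$ pool entries, which has the same proportions. This proves \eqref{eq:avg} and \eqref{eq:rep}.

\emph{Step 3: positivity.} We prove three statements together by induction on $J$:
\begin{enumerate}[(a)]
\item the smallest eigenvalue of $H_J(x)$ is at least $-O(1/n)$;
\item $d_J(x;u,v)\ge-O(1/n)$ if $x_u\ge x_v$;
\item $1-d_J(x;u,v)\ge x_v/n-O(1/n)$ for all $u$ and $v$.
\end{enumerate}
They are clear for $J=0$. Statement (a) follows from \eqref{eq:H} and from (a) and (c) for $J-1$. Then (b) follows from \eqref{eq:rep} and \eqref{eq:tele}. For (c), note that after each of the $x_u$ cuts of column $u$, the column $u^\circ$ is no higher than $v^\circ$. So $d_{J-1}(x^{uk};u^\circ,v^\circ)\le O(1/n)$ by (b), and \eqref{eq:d} gives
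\begin{equation}\label{eq:slack}
(n+1)\big(1-d_J(x;u,v)\big)\ge x_v+\sum_{(i,k):\,i\ne u}\big(1-d_{J-1}(x^{ik};u^\circ,v^\circ)\big)-O(1).
\end{equation}
This proves (c).

Suppose that some tallest column $i$ differs from $u$. At least $n/(2C)$ of its cuts have $k<x_i/2$, and each of them has level at least $n/(2C^2)-2$. After such a cut, $v^\circ$ is at least this high. By \eqref{eq:slack} and (c), $\gamma_J(x,u)\ge1/(4C^3)-O(1/n)$ for $J\ge1$. This applies to at least one of any two distinct columns. By \eqref{eq:H}, \eqref{eq:rep}, (a) and (c),
\begin{equation}\label{eq:finite}
n\,S_J(x;u,v;u,v)\ge\frac1{4C^3}-O(1/n)\qquad(u\ne v,\ J\ge2).
\end{equation}

\emph{Step 4: removing the horizon.} By Lemma \ref{lem:reset}, $C$ middle cuts followed by a deep cut produce a level above all heights. Such a cut makes $u^\circ=v^\circ$ and kills every square. A bay too small for that lemma empties in a bounded number of steps. So there are $B$ and $\theta<1$, depending only on $C$, such that two markers remain distinct, or a square remains alive, for $j$ retrievals with probability at most $B\theta^j$.

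Iterating \eqref{eq:d} and \eqref{eq:S} gives
\[
d=\frac1{n+1}\sum_{j=0}^n\E g_j,\qquad(n+2)\,S=\sum_{j=0}^n\frac{n+1-j}{n+1}\,\E\sigma_j .
\]
Here $g_j$ is the height difference of the two markers after $j$ retrievals, and $\sigma_j$ is the source after $j$ retrievals. For $d_J$ and $S_J$ the sums are restricted to $j<J$, and $\sigma_j$ is computed with $\gamma_{J-1-j}$. Since $|g_j|\le n$, the first formula gives $|\gamma|\le B'$ and $|\gamma-\gamma_J|\le B'\theta^J$. The second then gives $n|S-S_J|\le B''(J+1)\theta^J$, where $B'$ and $B''$ depend only on $C$.

Choose $J$ large and then $n$ large in \eqref{eq:finite}. We obtain $S(x;u,v;u,v)\ge1/(8C^3n)$ for $u\ne v$, and \eqref{eq:tele} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:opt}}]
All constants depend only on $C$. Put $G=F-F^*\ge0$. Let $\Delta_n$ be the maximum of $G$ minus its minimum over the admissible configurations with $n$ containers. Let $|x|=n\ge n_0(C)+2$. For a cut of $x$, write $y^\circ=x^{ik}$, and let $y^*$ be any optimal outcome. By Theorem \ref{thm:narrow} and Observation \ref{obs:exchange}, $y^\circ$ minimizes $F$ among the outcomes. Hence
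\begin{equation}\label{eq:G}
G(x)=\frac1n\sum_{(i,k)}\big(F(y^\circ)-F^*(y^*)\big),\qquad G(y^\circ)\le F(y^\circ)-F^*(y^*)\le G(y^*).
\end{equation}
So $\Delta_n\le\Delta_{n-1}$. Since $F(x)\le|x|^2$, the numbers $\Delta_n$ are bounded by a constant. Also, $F^*(y^*)\le F^*(y^\circ)$ gives
\begin{equation}\label{eq:near}
F(y^*)-F(y^\circ)\le\Delta_{n-1}.
\end{equation}

We first show that $y^*=y^\circ+O(\sqrt n)$. Let $j=\lceil\|y^*-y^\circ\|_\infty/C\rceil$, and suppose that $j\ge1$. There are uncut columns with $y^*_u\ge y^\circ_u+j$ and $y^*_v\le y^\circ_v-j$. Column $v$ receives a container under leveling, so $y^\circ_v\le y^\circ_u+1$ and $y^*_u-y^*_v\ge2j-1$. Moving $j$ containers from $u$ to $v$ gives another outcome. By Theorem \ref{thm:narrow}, it lowers $F$ by at least $j(j-1)/(16C^3n)$. Now \eqref{eq:near} gives $j=O(\sqrt n)$.

Take two admissible configurations $x$ and $x'$ with $n$ containers, where $n$ is large. Run $C$ retrievals from each, independently, using an optimal policy from $x$ and leveling from $x'$. Call the results $Y$ and $Y'$. By \eqref{eq:G},
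\[
G(x)-G(x')\le\E\big[G(Y)-G(Y')\big].
\]
With probability at least $(\delta/2)^{2C}$, all these cuts are middle cuts. On this event, fix a tallest column in each of $Y$ and $Y'$, and compare the deep cuts there with the same $k$. By Lemma \ref{lem:reset}, their leveling outcomes agree up to a permutation, and exceed the previous heights of the uncut columns by order $n$. An optimal outcome for either cut is within $O(\sqrt n)$ of the leveling outcome. After permuting, it is therefore also an outcome of the other cut, and it respects the height limit. So $F(y^\circ)-F^*(y^*)$ is the same for the two cuts.

Thus at least a fraction $\delta/2$ of the terms in \eqref{eq:G} coincide for $Y$ and $Y'$. On any event, all the terms lie in one interval of length $\Delta_{n-C-1}$. Hence
\[
\Delta_n\le\big(1-(\delta/2)^{2C+1}\big)\,\Delta_{n-C-1},
\]
which proves the exponential decay.

Finally, suppose that $y^*$ is not a leveling outcome. The exchange in Observation \ref{obs:exchange} and Theorem \ref{thm:narrow} give $F(y^*)-F(y^\circ)\ge1/(16C^3n)$. For large $n$ this contradicts \eqref{eq:near}. So every optimal outcome is a leveling outcome. Since $F^*$ is symmetric, every leveling outcome is then optimal.
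\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $C_0$ be as in Theorem \ref{thm:wide}, and suppose that $C\ge C_0$. By Observation \ref{obs:exchange}, the outcomes of any cut that minimize $F$ are exactly the leveling outcomes. These are admissible when $x$ is. So $F$ satisfies \eqref{eq:bellman}, and $F=F^*$ by induction on $|x|$. This proves the theorem for $C\ge C_0$. For $C<C_0$, apply Proposition \ref{prop:opt} and take $N_0=\max_{3\le C<C_0}n_1(C)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:main}}]
Part (i) was just proved. If $|x|\ge N_0$, Theorem \ref{thm:main} shows that $F(x)-F^*(x)$ is the average of $F(x^{ik})-F^*(x^{ik})$ over the cuts of $x$. Hence $F-F^*$ is everywhere an average of its values on configurations with fewer than $N_0$ containers. On these, $0\le F-F^*\le F\le N_0^2$, which proves (ii). For such configurations, any height limit $P>N_0$ is equivalent to $P=N_0$, which proves (iii).
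\end{proof}

\end{document}
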